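# How Small Can Margin Disparity Discrepancy Be? Sharp Lower Bounds for Multiclass Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin Disparity Discrepancy (MDD) tightens domain adaptation bounds by fixing one of the two classifiers in the $\mathcal H\Delta\mathcal H$-divergence. We determine how much this can gain for linear scoring functions with $k$ classes. Suppose that MDD is at most $\epsilon$. Over arbitrary distributions, the largest possible $\mathcal H\Delta\mathcal H$-divergence is $\epsilon^{\theta+o(1)}$ when $\log k\ll\log(1/\epsilon)\ll k$, where $\theta=\frac2\pi\arcsin\frac13=0.216\ldots$. As $\epsilon\to0$, it levels off at $(16/27)^{k/2}$, up to polynomial factors in $k$. For fixed $k$, a log-concave source and an arbitrary target, it has order $\epsilon\log^k(1/\epsilon)$. If the margin loss is replaced by the 0-1 loss, the last exponent becomes $2\lceil k/2\rceil$, so the margin changes it exactly when $k$ is odd. Each law consists of a dimension-free lower bound on the discrepancy, valid for every choice of the fixed classifier, and a matching example.

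## 1. Introduction

Classical bounds for unsupervised domain adaptation measure domain shift by the largest change in the disagreement of two classifiers (Ben-David et al., 2010; Mansour et al., 2009). Zhang et al. (2019) observed that one of the two can be fixed to the classifier being trained, which we call the *anchor*. This gives the Disparity Discrepancy (DD) and its margin version, MDD, on which they built a multiclass theory and a widely used algorithm.

Their appendix describes two extremes in the binary case. Fixing the anchor gains nothing if the class is closed under symmetric differences. In a two-point example, it reduces the discrepancy from one to zero. This leaves open the multiclass setting for which MDD was designed. How far below the $\mathcal H\Delta\mathcal H$-divergence can a good anchor bring MDD, and how does the answer depend on the number of classes?

We answer this question for linear scoring functions on arbitrary features. With two classes, MDD can be arbitrarily small while the divergence equals one. With many classes this is impossible for any pair of distributions. Down to an exponentially small floor, and up to polynomial factors in $k$, MDD is at least the divergence raised to a power close to $1/\theta\approx4.62$, and this power is optimal. For a log-concave source and fixed $k$, the gain is only polylogarithmic, and we find its exact exponent for every $k$.

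The reason is geometric. MDD tests intersections of about $k$ halfspaces, while the divergence tests intersections of about $2k$. We quantify how well the first family determines the second.

## 2. Preliminaries

### 2.1 Learning Setup

Let $\mathcal X=\mathbb R^s$ and $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. The class $\mathcal F$ consists of all scoring functions $f=(f_1,\dots,f_k)$ with affine components. The classifier $h_f$ returns the label of highest score, breaking ties toward the smallest label, and $\mathcal H=\{h_f:f\in\mathcal F\}$.

We write $P,Q$ for the source and target distributions on $\mathcal X$, and put $\mu=Q-P$. For a signed measure $\nu$, we write $\nu(g)=\int g\,d\nu$. Logarithms are natural and $\operatorname{sgn}0=0$.

### 2.2 Margin Loss and Discrepancies

For $\rho>0$, let
$$\rho_f(x,y)=\tfrac12\Big(f_y(x)-\max_{z\ne y}f_z(x)\Big),\qquad \Phi_\rho(t)=\min\{1,(1-t/\rho)_+\}.$$
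We use the definitions of Zhang et al. (2019), omitting the arguments $(P,Q)$:
$$d_{\mathcal H\Delta\mathcal H}=\sup_{h',h''\in\mathcal H}|\mu(h'\ne h'')|,\qquad d_{h,\mathcal H}=\sup_{h'\in\mathcal H}\mu(h'\ne h),$$
$$d^{(\rho)}_{f,\mathcal F}=\sup_{f'\in\mathcal F}\mu\big(\Phi_\rho\circ\rho_{f'}(\cdot,h_f)\big).$$
The last two are DD and MDD. Since $\mathcal F$ is closed under scaling, MDD has the same value for every $\rho>0$. Norm-constrained classes are treated in Proposition 3.7.

## 3. Theoretical Guarantees

This section states the lower bounds and their optimality. ***Appendices A–D contain the proofs.***

### 3.1 Reduction to Polyhedra

A *halfspace* is a set $\{a>0\}$ or $\{a\ge0\}$, where $a$ is affine and possibly constant. A *$j$-polyhedron* is an intersection of at most $j$ halfspaces. Define
$$D_j(\nu)=\sup\{|\nu(C)|:C\text{ is a $j$-polyhedron}\}.$$
Given an anchor $h=h_f$, let $\mu_y$ be the restriction of $\mu$ to $\{h=y\}$, and put $\nu_y=\mu_y-\mu/k$.

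**Proposition 3.1.** *For all $P,Q$ and $f\in\mathcal F$:*

(a) $d_{h,\mathcal H}\le d^{(\rho)}_{f,\mathcal F}\le\sum_yD_{k-1}(\mu_y)$.

(b) $D_{k-1}(\nu_y)\le k\,d_{h,\mathcal H}$ *for every $y$.*

(c) $D_j(\mu)\le k\,(D_{j+1}(\nu_1)+D_{j+1}(\nu_2))$ *for every $j$. In particular,* $D_{k-2}(\mu)\le2k^2d_{h,\mathcal H}$.

(d) $\frac12D_{2k-2}(\mu)\le d_{\mathcal H\Delta\mathcal H}\le kD_{2k-2}(\mu)$.

Thus no anchor can hide a shift that is visible on $k-2$ halfspaces.

### 3.2 Lower Bounds for Arbitrary Distributions

**Definition 3.2 (Worst-Case Divergence).** *Let*
$$\Omega_k(\epsilon)=\sup\big\{d_{\mathcal H\Delta\mathcal H}:\ d^{(\rho)}_{f,\mathcal F}\le\epsilon\big\},$$
*where the supremum is over all dimensions, all $P,Q$ and all $f\in\mathcal F$.*

**Theorem 3.3 (Optimal Power Law).** *Let $\theta=\frac2\pi\arcsin\frac13$ and $L=\log(1/\epsilon)$. For all $k\ge2$ and $0<\epsilon<1$,*
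$$\Omega_k(\epsilon)\le3k^{3/2}\,\epsilon^{\,\theta-\sqrt{L/k}}.$$
*Conversely, $\Omega_k(\epsilon)\ge\epsilon^{\theta+o(1)}$ whenever $L\to\infty$ and $L/k\to0$. Hence*
$$\Omega_k(\epsilon)=\epsilon^{\theta+o(1)}\qquad\text{when }L/\log k\to\infty\text{ and }L/k\to0.$$

To see where $\theta$ comes from, take an intersection of $2k-2$ halfspaces and delete each halfspace with probability $q$. The expected shift on the resulting polyhedron is a polynomial in $q$ that is bounded on the unit disc. MDD controls it for $q$ between roughly $1/2$ and $1$, and we need its value at $0$. The exponent $\theta$ is the cost of this extrapolation.

For very small $\epsilon$, the power law gives way to a positive floor.

**Theorem 3.4 (Exponential Floor).** *Let $R_k=\binom{3k-3}{k-1}\big/\binom{2k-2}{k-1}=\Theta\big((27/16)^k\big)$. For every $k\ge2$,*
$$\frac1{6\sqrt{kR_k}}\ \le\ \lim_{\epsilon\downarrow0}\Omega_k(\epsilon)\ \le\ \frac{2k}{\sqrt{R_k-1}}.$$

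The limit equals one for $k=2$ (Appendix B). It is below $0.027$ for the 31 classes of Office-31, and below $10^{-5}$ for the 65 classes of Office-Home. Both theorems also hold with DD in place of MDD. They apply in particular to empirical distributions.

### 3.3 Lower Bounds for Regular Sources

The examples behind Theorem 3.4 spread their mass over very many scales. A condition on the source alone removes the floor. For affine $a$, write $\|a\|=(\mathbb E_Pa^2)^{1/2}$.

**Definition 3.5 (Regular Source).** *A distribution $P$ with finite second moments is $K$-regular if $P(|a|\le t\|a\|)\le Kt$ for all $t>0$ and all nonzero affine $a$.*

Every log-concave density is $K$-regular for an absolute constant $K$, by the degree-one case of the inequality of Carbery and Wright (2001). Finite mixtures of such densities are regular as well, with $K$ depending on the mixture.

For comparison, we include $D_1(\mu)$, the advantage of the best linear domain discriminator.

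**Theorem 3.6 (Optimal Logarithmic Exponents).** *Fix $k\ge2$, and let $(\Delta,p)$ be any row of the following table.*

| Discrepancy $\Delta$ | Exponent $p$ |
|---|---|
| MDD, $d^{(\rho)}_{f,\mathcal F}$ | $k$ |
| DD, $d_{h_f,\mathcal H}$ | $2\lceil k/2\rceil$ |
| Linear discriminator, $D_1(\mu)$ | $2k-2$ |

(i) *Let $P$ be $K$-regular, and let the dimension, $Q$ and $f$ be arbitrary. If $0<\epsilon\le1/3$ and $\Delta\le\epsilon$, then*
$$d_{\mathcal H\Delta\mathcal H}\le C_{k,K}\,\epsilon\log^p(1/\epsilon).$$

(ii) *Let $P$ be the standard Gaussian on $\mathbb R^{3k-3}$. There is $c_k>0$ such that, for every sufficiently small $\epsilon$, some $Q$ and $f$ satisfy $\Delta\le\epsilon$ and*
$$d_{\mathcal H\Delta\mathcal H}\ge c_k\,\epsilon\log^p(1/\epsilon).$$

For three classes, the exponent is $3$ for MDD and $4$ for DD. A parity obstruction makes one additional halfspace as expensive as two. The margin loss avoids it by also testing the slab in which the two highest scores are close.

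**Proposition 3.7 (Bounded Norms).** *Let $\mathcal F_\Lambda=\{f\in\mathcal F:\max_y\|f_y\|\le\Lambda\}$. Theorem 3.6(i) also holds with*
$$\Delta=d^{(\rho)}_{f,\mathcal F_\Lambda}+\rho/\Lambda,\qquad p=k.$$

For an isotropic source, this is the usual Euclidean constraint on weights and biases. Restricting the auxiliary classifier only lowers MDD, so the exponent remains optimal.

## 4. Implications for the Algorithm

The algorithm of Zhang et al. (2019) reduces its discrepancy term through the feature extractor, without optimizing that term over the anchor. Our results apply to the resulting feature distributions. They measure how much the anchor matters, and what alignment at one anchor guarantees for a different linear head.

**Proposition 4.1.** *Fix the marginals $P,Q$. Let $T^*$ be the supremum of*
$$\mathrm{err}_Q(h)-\mathrm{err}_P(h)-\inf_{h^*\in\mathcal H}\big(\mathrm{err}_P(h^*)+\mathrm{err}_Q(h^*)\big)$$
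*over $h\in\mathcal H$ and all labelings of the two domains, where $\mathrm{err}$ is the 0-1 error. Then*
$$\frac{d_{\mathcal H\Delta\mathcal H}}k\le T^*\le d_{\mathcal H\Delta\mathcal H},\qquad \frac{d_{\mathcal H\Delta\mathcal H}}k\le\sup_{g\in\mathcal F}d^{(\rho)}_{g,\mathcal F}\le2k\,d_{\mathcal H\Delta\mathcal H}.$$

Suppose that training reaches MDD at most $\epsilon$ at a single anchor. Up to factors linear in $k$, the three laws of Section 3 are then the optimal guarantees both for MDD at all other anchors and for the excess target error of all other linear heads.

## 5. Related Work

**Domain Adaptation Theory.** The closest earlier comparison is Appendix A of Zhang et al. (2019), described in the introduction. Kuroki et al. (2019) fix the anchor to the best source classifier. Zhang, Long, Wang and Jordan (2020) give a threshold example in which DD is half the $\mathcal H\Delta\mathcal H$-divergence. Rosenfeld and Garg (2023) illustrate the advantage of a fixed anchor for bounding target error. Zhang, Deng, Tang, Zhang and Jia (2020) propose another multiclass divergence. We know of no earlier multiclass lower bound on MDD in terms of the $\mathcal H\Delta\mathcal H$-divergence.

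**Approximation and Extrapolation.** The polynomial method in Theorem 3.4 is the approximate inclusion–exclusion of Linial and Nisan (1990); see also Kahn et al. (1996). The exponential decay of the underlying approximation error is known (Buhrman et al., 1999), and we compute its rate from classical orthogonal polynomials. The use of complex interpolation in Theorem 3.3 follows work on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). The number $\theta$ is the classical harmonic measure of the slit $[1/2,1]$ seen from the centre of the disc. Our contribution is to show that these extremal problems govern MDD, in both directions.

**Stability of Projections.** Zaitsev (1998) showed that recovery of a distribution from its one-dimensional projections is unstable in Kolmogorov-type distances. Bobkov and Götze (2024) proved power-law stability in transport distance. Lemmas C.1 and D.2 give matching logarithmic exponents between any two numbers of halfspaces. Widely separated scales are a familiar device for threshold functions (Goldmann et al., 1992). The planar region in Lemma C.1 and its area appear in Passare (2008).

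## 6. Conclusion

For linear multiclass heads, we determined the largest improvement that MDD can offer over the $\mathcal H\Delta\mathcal H$-divergence in three regimes. We have not optimized the polynomial factors in $k$, or determined $\Omega_k(\epsilon)$ in the transition where $\log(1/\epsilon)$ is proportional to $k$. The theorems do not cover nonlinear heads.

---

# Supplemental Material

## A. Properties of DD and MDD

**Ties.** As $t\downarrow0$, the classifier with scores $f'_y-ty$ converges pointwise to $h_{f'}$. For all but countably many $t$, its ties form a $(P+Q)$-null set. We may therefore assume that auxiliary classifiers have null ties. Every relabeling of such a classifier agrees almost everywhere with a member of $\mathcal H$.

Similarly, after shifting constant terms and taking limits, it suffices to test polyhedra $\bigcap_i\{a_i\ge0\}$ for which the sets $\{a_i=0\}$ and $\{a_i=a_{i'}\}$, $i\ne i'$, are null. A $(k-1)$-polyhedron of this form is the cell of label $1$ for the scores $(0,-a_1,\dots,-a_{k-1})$.

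**Notation.** For an auxiliary scoring function $f'$, put
$$G_y=1-\Phi_\rho\circ\rho_{f'}(\cdot,y)=\int_0^1\mathbf 1[f'_y-f'_z>2\rho t\ \text{ for all }z\ne y]\,dt.\tag{1}$$
Then $G:=\sum_yG_y=\min\{1,\mathrm{gap}/(2\rho)\}$, where $\mathrm{gap}$ is the highest score minus the second highest. Since $\mu(\mathcal X)=0$,
$$d^{(\rho)}_{f,\mathcal F}=\sup_{f'}\Big(-\sum_y\mu_y(G_y)\Big),\qquad d_{h,\mathcal H}=\sup_{h'}\Big(-\sum_y\mu_y(h'=y)\Big).\tag{2}$$
Averaging the first expression over the cyclic relabelings of $f'$ gives
$$\mu(1-G)\le k\,d^{(\rho)}_{f,\mathcal F}.\tag{3}$$

**Proof of Proposition 3.1.**

(a) If $f'$ has null ties, the margin loss of $tf'$ converges almost everywhere to its 0-1 loss as $t\to\infty$. This gives the first inequality. The second follows from (1) and (2).

(b) Let $C$ be a cell of a classifier $h'$ with null ties, and fix $y$. Define a random classifier $\tilde h$ as follows. With probability $1/k$, it is the constant $y$. Otherwise, it is a uniformly random relabeling of $h'$ that gives $C$ the label $y$. Then $\tilde h=y$ on $C$, and $\tilde h(x)$ is uniform on $\mathcal Y$ for $x\notin C$. Hence
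$$\mathbb E\,\mu(\tilde h=h)=\mu_y(C)+\mu(C^c)/k=\nu_y(C).\tag{4}$$
It follows that $\nu_y(C)\ge-d_{h,\mathcal H}$ for every $y$. Since $\sum_y\nu_y=0$, we also have $\nu_y(C)\le(k-1)d_{h,\mathcal H}$. By the discussion of ties, these bounds extend to all $(k-1)$-polyhedra.

(c) The halfspace $A=\{f_1\ge f_2\}$ contains $\{h=1\}$ and is disjoint from $\{h=2\}$. Therefore
$$\mu(C)=-k\,\nu_2(C\cap A)-k\,\nu_1(C\setminus A).$$

(d) The set $\{h'=h''\}$ is a disjoint union of $k$ sets, each a $(2k-2)$-polyhedron. This gives the upper bound.

For the lower bound, let $C',C''$ be intersections of $k-1$ closed halfspaces each. Choose an anchor with $\{h=1\}=C'$. By (4),
$$|\mu(C'\cap C'')-\mu(C'')/k|\le d_{\mathcal H\Delta\mathcal H}.$$
Comparison with a constant classifier gives $|\mu(C'')|\le d_{\mathcal H\Delta\mathcal H}$. ∎

**Proof of Proposition 4.1.** The triangle inequality for the 0-1 loss gives $T^*\le d_{\mathcal H\Delta\mathcal H}$, as in Ben-David et al. (2010). Labeling both domains by $h''$ gives $T^*\ge d_{h'',\mathcal H}$.

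The values $\mu(h'\ne h'')$ sum to zero over the cyclic relabelings of $h'$. Thus $|\mu(h'\ne h'')|\le k\,d_{h'',\mathcal H}$. Together with Proposition 3.1(a), this proves both lower bounds. Finally, $D_{k-1}(\mu_y)\le D_{2k-2}(\mu)$ for any anchor, so parts (a) and (d) give the last upper bound. ∎

## B. Bounds for Arbitrary Distributions

Throughout this appendix, $n=2k-2$. A *conjunction* on $\{\pm1\}^n$ prescribes the values of some coordinates, and its *width* is their number.

**Lemma B.1 (Embedding the Cube).** *Let $\phi$ be a signed measure on $\{\pm1\}^n$ with total mass zero and $\sum_\sigma|\phi(\sigma)|\le2$. Suppose that $|\phi(A)|\le\delta$ for every conjunction $A$ of width at most $k-1$. Then $\Omega_k(\epsilon)\ge\frac12|\phi(1,\dots,1)|$ for every $\epsilon>\delta$.*

*Proof.* Write $\phi=q-p$ with probability vectors $p,q$. Let $P$ and $Q$ be the laws of
$$x=(\sigma_1e^{u_1},\dots,\sigma_ne^{u_n}),$$
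where $\sigma$ has law $p$ or $q$ respectively, and $u$ is independent and uniform on $[-N,0]^n$.

Consider a nonzero affine function $c_0+\sum_ic_ix_i$. The probability that two of its nonzero terms have magnitudes within a factor $n+1$ is $O_k(1/N)$, uniformly in the coefficients. Outside this event, one term exceeds the sum of all the others. The sign of the function is then constant in $\sigma$ or equal to some $\pm\sigma_i$.

Thus, except with probability $O_k(1/N)$ over $u$, a given $(k-1)$-polyhedron cuts out either the empty set or a conjunction of width at most $k-1$. Hence $D_{k-1}(\mu)\le\delta+O_k(1/N)\le\epsilon$ for large $N$.

For a constant anchor, Proposition 3.1(a) shows that MDD is at most $\epsilon$. The positive orthant has $\mu$-measure $\phi(1,\dots,1)$, so Proposition 3.1(d) completes the proof. ∎

The anchor need not be constant. Append independent coordinates with the same law in both domains, and let the anchor be any classifier of those coordinates. Conditioning on them gives the same bound. For $k=2$, the choice $\phi(\sigma)=\sigma_1\sigma_2/2$, tested with the two coordinate classifiers, gives $\Omega_2(\epsilon)=1$ for all $\epsilon>0$.

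**Lemma B.2 (Nearly Extremal Polynomial).** *For every $\gamma>0$, there are $\delta\in(0,1)$ and a real polynomial $g_0$ such that $|g_0|\le1$ on the closed unit disc, $|g_0|\le\delta$ on $[1/2,1]$, and $|g_0(0)|\ge\delta^{\theta+\gamma}$.*

*Proof.* The map
$$z(\xi)=\frac{3\cosh\xi-1}{3\cosh\xi+1}$$
takes the strip $|\operatorname{Im}\xi|<\pi/2$ onto the open disc, identifying only $\xi$ and $-\xi$. It takes the real line onto $[1/2,1)$, and $i\arccos\frac13$ to $0$.

For $\lambda>0$, put $\delta=e^{-\lambda\pi/2}$. Since cosine is even, the formula
$$F(z(\xi))=\tfrac\delta2\cos(\lambda\xi)$$
defines an analytic function on the disc; the singularity at the branch value $1/2$ is removable. We have $|F|\le1/2$ on the disc and $|F|\le\delta/2$ on $[1/2,1)$. Moreover, $F$ is real on the real axis, and
$$F(0)=\tfrac\delta2\cosh\big(\lambda\arccos\tfrac13\big)\ge\tfrac14\delta^\theta.$$

Choose $\lambda$ so that $\delta^\gamma\le1/5$. For $0<\beta<1$, the function $F(\beta z+(1-\beta)/2)$ is analytic near the closed disc. It is bounded by $1/2$ on that disc and by $\delta/2$ on $[1/2,1]$. Take $\beta$ close to one, and let $g_0$ be a Taylor polynomial of this function of sufficiently high degree. ∎

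### Proof of Theorem 3.3

*Upper bound.* We assume only that $d_{h,\mathcal H}\le\epsilon$. Put $\eta=\sqrt{L/k}$. The claim is trivial if $\eta\ge\theta$, so suppose that $\eta<\theta$.

Let $C=\bigcap_{i=1}^nA_i$ be an intersection of halfspaces, and let $V(x)$ count the indices with $x\notin A_i$. The polynomial $g(z)=\mu(z^V)$ satisfies $g(0)=\mu(C)$, and $|g|\le2$ on the closed disc.

Put $r=1/2+\eta$ and take $q\in[r,1]$. Delete each $A_i$ independently with probability $q$. A point $x$ lies in all remaining halfspaces with probability $q^{V(x)}$. Hence $g(q)$ is the expected $\mu$-measure of their intersection.

By Hoeffding's inequality, at least $k-1=n/2$ halfspaces remain with probability at most $e^{-2n\eta^2}\le\epsilon$. Proposition 3.1(c) gives
$$|g(q)|\le2k^2\epsilon+\epsilon\le3k^2\epsilon\qquad(r\le q\le1).$$

Let $b=(1-r)/(1+r)$, and consider
$$\xi\longmapsto g\Big(\frac{\cosh\xi-b}{\cosh\xi+b}\Big),\qquad 0\le\operatorname{Im}\xi\le\pi/2.$$
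Here $\operatorname{Re}\cosh\xi\ge0$, so this function is analytic and bounded by $2$. On the real line, it is bounded by $3k^2\epsilon$. Hadamard's three-lines theorem, applied at $\xi=i\arccos b$, yields
$$|g(0)|\le(3k^2\epsilon)^{\omega(r)}\,2^{1-\omega(r)},\qquad\omega(r)=\frac2\pi\arcsin\frac{1-r}{1+r}.$$

On $[1/2,1]$, the derivative $\omega'(r)=-2/(\pi\sqrt r\,(1+r))$ lies in $[-1,0]$. Therefore $\theta-\eta\le\omega(r)\le\theta<1/4$, and $|\mu(C)|\le3\sqrt k\,\epsilon^{\theta-\eta}$. Apply Proposition 3.1(d).

*Lower bound.* Fix $\gamma>0$, and take $g_0,\delta$ from Lemma B.2. Let $m$ be the least integer with $\delta^m\le\epsilon^{1+\gamma}$. Put $M=m\deg g_0+1=O_\gamma(L)$ and
$$g(z)=\frac{(1-z)\,g_0(z)^m}{2\sqrt{M+1}}=\sum_{v=0}^Mc_vz^v.$$
Parseval's identity and Cauchy–Schwarz give $\sum_v|c_v|\le1$.

Draw $v$ indices from $\{1,\dots,n\}$ independently and uniformly. Let $\pi_v$ be the law of the sign vector that is negative exactly at the drawn indices. The measure $\phi=\sum_vc_v\pi_v$ has total variation at most one and total mass $g(1)=0$. Also,
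$$|\phi(1,\dots,1)|=|g(0)|\ge\epsilon^{(1+\gamma)(\theta+\gamma)+o(1)}.$$

Suppose that a conjunction $A$ prescribes $j$ positive and $t$ negative signs, with $j+t\le n/2$. By inclusion–exclusion,
$$\phi(A)=\sum_{i=0}^t(-1)^i\binom ti\,g\Big(1-\frac{j+i}n\Big).$$
This is a finite difference of order $t$ and step $1/n$ inside $[1/2,1]$. Hence $|\phi(A)|\le n^{-t}\max_{[1/2,1]}|g^{(t)}|$.

V. A. Markov's inequality implies that a polynomial $w$ of degree at most $M$ satisfies $\max|w^{(t)}|\le(M^{2t}/t!)\max|w|$, with both maxima over $[-1,1]$. Rescaling to $[1/2,1]$ gives
$$|\phi(A)|\le\frac{(4M^2/n)^t}{t!}\,\epsilon^{1+\gamma}\le e^{4M^2/n}\epsilon^{1+\gamma}.$$
Since $M^2/n=o(L)$, this is eventually at most $\epsilon/2$. Apply Lemma B.1, and then let $\gamma\downarrow0$. ∎

### Proof of Theorem 3.4

We use the discrete Chebyshev polynomials (Szegő, 1975, §2.8). For $0\le m<n$, let $t_m$ be $m!$ times the $m$-th forward difference of $\binom xm\binom{x-n}m$. These polynomials have degree $m$, are orthogonal on $\{0,\dots,n-1\}$, and satisfy
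$$\sum_{x=0}^{n-1}t_m(x)^2=\frac n{2m+1}\prod_{i=1}^m(n^2-i^2).$$
At $x=-1$, only one term of the forward difference is nonzero, giving $|t_m(-1)|=\prod_{i=1}^m(n+i)$.

Let $p_m(v)$ be $t_m(v-1)$ normalized on $\{1,\dots,n\}$. For $j<n$, a telescoping sum gives
$$Z_j:=\sum_{m=0}^jp_m(0)^2=\sum_{m=0}^j\frac{2m+1}n\prod_{i=1}^m\frac{n+i}{n-i}=\prod_{i=0}^j\frac{n+i+1}{n-i}-1.$$
In particular, $Z_{k-2}=R_k-1$ and $Z_{k-1}\le4R_k$. The polynomial $w_j=Z_j^{-1}\sum_{m\le j}p_m(0)p_m$ satisfies
$$w_j(0)=1,\qquad\sum_{v=1}^nw_j(v)^2=\frac1{Z_j},\qquad\sum_{v=1}^nw_j(v)r(v)=\frac{r(0)}{Z_j}\tag{5}$$
for every polynomial $r$ of degree at most $j$.

*Upper bound.* Take $C$ and $V$ as in the previous proof. The function $w_{k-2}(V)$ differs from $\mathbf 1_C$ by at most $Z_{k-2}^{-1/2}$. It is a linear combination of indicators of $(k-2)$-polyhedra, with coefficients depending only on $k$. By Proposition 3.1(c),
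$$|\mu(C)|\le2(R_k-1)^{-1/2}+O_k(d_{h,\mathcal H}).$$
Apply Proposition 3.1(a) and (d), and let $\epsilon\downarrow0$.

*Lower bound.* Write $Z=Z_{k-1}$. Put $c_0=(nZ)^{-1/2}$ and $c_v=-\sqrt{Z/n}\,w_{k-1}(v)$ for $1\le v\le n$. By (5), $\sum_{v=0}^nc_vr(v)=0$ whenever $\deg r\le k-1$, and $\sum_{v\ge1}|c_v|\le1$. Taking $r=1$ shows that the total mass is zero and that $c_0\le1$.

Define $\phi$ by spreading mass $c_v$ uniformly over the vectors with exactly $v$ negative signs. A conjunction with $j$ positive and $t$ negative signs contains a fraction
$$\frac{(n-v)_j\,(v)_t}{(n)_{j+t}}$$
of these vectors, where $(\cdot)_j$ is the falling factorial. This is a polynomial in $v$ of degree $j+t$. Thus $\phi$ vanishes on all conjunctions of width at most $k-1$.

Lemma B.1 now gives $\Omega_k(\epsilon)\ge c_0/2\ge1/(6\sqrt{kR_k})$ for every $\epsilon>0$. Stirling's formula gives the stated order of $R_k$. ∎

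## C. Bounds for Regular Sources

Here $P$ is $K$-regular, $0<\epsilon\le1/3$ and $L=\log(1/\epsilon)$. Implicit constants depend only on $k$, $K$ and the number of halfspaces. Define
$$\|\nu\|_j=\sup_{a_1,\dots,a_j\text{ affine}}\Big|\nu\Big(\prod_{i=1}^j\operatorname{sgn}a_i\Big)\Big|.$$
Expanding signs into indicators, and indicators of halfspaces with null boundaries into signs, gives
$$D_j(\nu)\le\|\nu\|_j\le2^jD_j(\nu).\tag{6}$$
We will use the condition
$$(P+Q)\big(|a|\notin[\epsilon^3,\epsilon^{-3}]\big)\lesssim\epsilon\quad\text{whenever }\|a\|=1.\tag{W}$$

**Lemma C.1 (Adding Two Halfspaces).** *Assume (W), and let $|\nu|\le P+Q$. For $j\ge1$,*
$$D_{j+2}(\nu)\lesssim L^2D_j(\nu)+\epsilon.$$

*Proof.* For $z\in\mathbb R^3$, put
$$\kappa(z)=\frac18\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\operatorname{sgn}(\sigma\cdot z).$$
This function is odd in each coordinate. It vanishes if one $|z_i|$ exceeds the sum of the other two.

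If the $z_i$ are positive and satisfy the strict triangle inequalities, then $\operatorname{sgn}(\sigma\cdot z)$ is the majority function $\frac12(\sigma_1+\sigma_2+\sigma_3-\sigma_1\sigma_2\sigma_3)$. Thus $\kappa(z)=-\frac12\operatorname{sgn}(z_1z_2z_3)$ whenever the $|z_i|$ are the sides of a nondegenerate triangle.

Let $\mathcal T$ be the set of $v\in\mathbb R^2$ for which $e^{v_1},e^{v_2},1$ form such a triangle. The part in which $1$ is the longest side has area
$$\int_0^\infty-\log(1-e^{-t})\,dt=\pi^2/6.$$
Within this part, the triangles whose longest-to-shortest ratio exceeds $e^L$ occupy area $O(e^{-L})$. Permutations of the three sides act on $v$ by area-preserving linear maps. Hence $\mathcal T$ has area $\pi^2/2$, of which $O(\epsilon)$ lies outside $[-L,L]^2$.

For affine $a_1,a_2,a_3$ of norm one, define
$$\Psi=-\frac4{\pi^2}\int_{[-7L,7L]^2}\kappa(e^{v_1}a_1,e^{v_2}a_2,a_3)\,dv.$$
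If some $a_i(x)=0$, then $\Psi(x)=0$. Otherwise, $\Psi(x)$ equals $\operatorname{sgn}(a_1a_2a_3)$ times the fraction of $\mathcal T$ covered by the square
$$[-7L,7L]^2+\big(\log|a_1/a_3|,\ \log|a_2/a_3|\big).$$
So $|\Psi|\le1$ everywhere. If all $|a_i(x)|$ lie in $[\epsilon^3,\epsilon^{-3}]$, the square contains $[-L,L]^2$, and $|\Psi-\operatorname{sgn}(a_1a_2a_3)|\lesssim\epsilon$.

Let $\chi$ be a product of $j-1$ further signs. By (W) and the definition of $\Psi$,
$$|\nu(\chi\operatorname{sgn}(a_1a_2a_3))|\le|\nu(\chi\Psi)|+O(\epsilon)\lesssim L^2\|\nu\|_j+\epsilon.$$
Apply (6). ∎

**Lemma C.2 (Regularity Passes to the Target).** *Condition (W) holds if $D_1(\mu)\lesssim\epsilon$. It also holds if*
$$D_{k-1}(\nu_y)\lesssim\epsilon\quad\text{for all }y.\tag{7}$$

*Proof.* For $\|a\|=1$, regularity and Chebyshev's inequality give
$$P\big(|a|\notin(\epsilon,1/\epsilon)\big)\lesssim\epsilon.\tag{8}$$
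A slab is a difference of nested halfspaces, so the first claim follows. For $k\ge3$, (7) implies $D_1(\mu)\lesssim\epsilon$ by Proposition 3.1(c).

Let $k=2$, and put $\nu=\mu_1-\mu_2=2\nu_1$, so that $D_1(\nu)\lesssim\epsilon$. If $f_1-f_2$ is constant, then $\nu=\pm\mu$ and we are done. Otherwise, let $a_0=(f_1-f_2)/\|f_1-f_2\|$.

The event $|a_0|\notin[\epsilon,1/\epsilon]$ consists of two halfspaces and two slabs, on each of which the anchor is constant. Its $Q$-probability is therefore $O(\epsilon)$.

For $t>0$, put
$$\psi_t=\tfrac12\big(\operatorname{sgn}(a+ta_0)-\operatorname{sgn}(a-ta_0)\big).$$
Where it is nonzero, $\psi_t$ has the sign of $a_0$. Hence $\mu(|\psi_t|)=\nu(\psi_t)=O(\epsilon)$. Also,
$$\mathbf 1[|a|<t|a_0|]\le|\psi_t|\le\mathbf 1[|a|\le t|a_0|].$$
Take $t=\epsilon^2$ and $t=\epsilon^{-2}$, and use (8) for $a$ and $a_0$. This shows that $\epsilon^2|a_0|\le|a|\le\epsilon^{-2}|a_0|$ outside a set of $Q$-probability $O(\epsilon)$. Condition (W) follows. ∎

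### Proof of Theorem 3.6(i)

By Proposition 3.1(d), it suffices to bound $D_{2k-2}(\mu)$.

*Linear discriminator.* Lemma C.2 gives (W). Applying Lemma C.1 a total of $k-1$ times gives $D_{2k-1}(\mu)\lesssim\epsilon L^{2k-2}$.

*DD.* Proposition 3.1(b) gives (7), and hence (W). Applying Lemma C.1 a total of $\lceil k/2\rceil$ times gives
$$D_{2k-1}(\nu_y)\lesssim\epsilon L^{2\lceil k/2\rceil}.$$
Now use Proposition 3.1(c).

*MDD.* Since DD is at most MDD, (7) and (W) hold, and the case of even $k$ is proved. Suppose that $k$ is odd.

Let $C=\bigcap_{i=1}^{k-2}\{a_i\ge0\}$, with null boundaries and ties as in Appendix A. For an affine function $g$, take
$$f'=2\rho\,(g,0,-Ma_1,\dots,-Ma_{k-2}).$$
As $M\to\infty$, the function $1-G$ converges almost everywhere to $\mathbf 1_C(1-|g|)_+$. By (3),
$$\mu\big(\mathbf 1_C(1-|g|)_+\big)\le O(\epsilon).\tag{9}$$

For $\|a\|=1$, consider
$$J=\int_{-3L}^{3L+\log3}\big(1-|e^va-2|\big)_+\,dv,\qquad J_0=\int_1^3(1-|t-2|)\,\frac{dt}t>0.$$
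We have $0\le J\le J_0$. Moreover, $J=0$ where $a\le0$, and $J=J_0$ where $\epsilon^3\le a\le\epsilon^{-3}$. Integrating (9) and using (W) gives
$$\mu(C\cap\{a>0\})\le O(\epsilon L).$$

The same upper bound holds for $-a$. The two quantities sum to $\mu(C)+O(\epsilon)$, which is $O(\epsilon)$ by (7) and Proposition 3.1(c). Both are therefore $O(\epsilon L)$ in absolute value, so $D_{k-1}(\mu)\lesssim\epsilon L$.

Finally, $(k-1)/2$ applications of Lemma C.1 give $D_{2k-2}(\mu)\lesssim\epsilon L^k$. ∎

### Proof of Proposition 3.7

The preceding proof for MDD used its hypothesis only through (7) and (9), so we establish these. Rescale so that $\Lambda=1$ and $\rho\le\epsilon$. Inequality (3) remains valid for the restricted class, which is closed under relabeling.

For $\|a\|=1$, take $f'=(a,-a,0,\dots,0)/(4k)$. Then $1-G\ge1/2$ where $|a|\le2k\rho$, and $1-G=0$ where $|a|\ge8k\rho$. By (3) and regularity, $(P+Q)(|a|\le2k\rho)\lesssim\epsilon$. Consequently,
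$$(P+Q)(|a|\le2\rho)\lesssim\epsilon\quad\text{whenever }\|a\|\ge1/k.\tag{10}$$

To obtain (7), represent a $(k-1)$-polyhedron by the scores
$$(0,\ -a_1,\ -2a_2,\ \dots,\ -(k-1)a_{k-1})/k,\qquad\|a_i\|=1.$$
All pairwise differences have norm at least $1/k$. By (10), the margin and 0-1 losses of every relabeling agree outside mass $O(\epsilon)$. Constant classifiers are realized with margin $1/2\ge\rho$. The averaging argument (4) now gives (7).

To obtain (9), first suppose that $\|2\rho g\|\ge1/k$. Then (10) already bounds the mass of $\{|g|\le1\}$. Otherwise, take
$$f'=\big(2\rho g,\ 0,\ -2a_1/k,\ \dots,\ -(k-1)a_{k-2}/k\big),\qquad\|a_i\|=1.$$
All pairwise differences except that of the first two scores have norm at least $1/k$. By (10), $1-G=\mathbf 1_C(1-|g|)_+$ outside mass $O(\epsilon)$. Apply (3). ∎

## D. Matching Examples with a Gaussian Source

Let $N\ge1$ and $x_i=\sigma_ie^{u_i}$, where $\sigma$ is uniform on $\{\pm1\}^n$ and $u$ is independently uniform on $[-N,0]^n$. Set $x_0=1$ and $u_0=0$. For $S\subseteq\{1,\dots,n\}$, define the signed measure
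$$\tau_S(g)=\mathbb E[\sigma_S\,g(x)],\qquad\sigma_S=\prod_{i\in S}\sigma_i.$$

The *terms* of an affine function $a=\sum_{i=0}^nc_ix_i$ are the numbers $|c_i|e^{u_i}$ with $c_i\ne0$, and such a term has *index* $i$. The largest term is denoted $\operatorname{lead}(a)$. Implicit constants below depend only on $n$ and on the number of affine functions, never on their coefficients.

**Lemma D.1 (Separation into Blocks).** *Fix a finite list of nonzero affine functions and an integer $1\le q\le n$. There is a function $\eta(u)\in(0,1]$ with $\mathbb E\eta\lesssim N^{-q}$ and the following property. Whenever $\eta<1$, we have $\eta\le1/(4n)$, and $\{0,\dots,n\}$ can be partitioned into blocks so that:*

(a) *Any $j$ blocks together contain at most $j+q-1$ indices.*

(b) *If two terms, from any functions in the list, have indices in different blocks, then the smaller is at most $\eta^2$ times the larger.*

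(c) $|a(x)|\ge\eta\operatorname{lead}(a)$ *for every listed $a$ and every $\sigma$.*

(d) *For every listed $a$, $\operatorname{sgn}a(x)=\operatorname{sgn}\sum_{i\in B}c_ix_i$, where $B$ is the block of its leading term.*

*Proof.* Add the functions $1,x_1,\dots,x_n$ to the list. For an integer $t\ge0$, let $\Gamma_t$ be the graph that joins distinct indices whenever two terms with those indices have ratio in $[e^{-2t},e^{2t}]$. The *rank* of a graph is the number of edges in a spanning forest.

Almost surely, $\Gamma_0$ has no edges, and $\Gamma_t$ is complete for large $t$. Let $t(u)$ be the largest $t$ for which $\Gamma_t$ has rank less than $q$. Define two events:

- $B_t$ is the event that $\Gamma_{t+1}$ has rank at least $q$.
- $E_t$ is the event that $|a(x)|<e^{-t}\operatorname{lead}(a)$ for some listed $a$ and some $\sigma$.

For $t=t(u)$, set $\eta=e^{-t}$ if $e^{-t}\le1/(4n)$ and $E_t$ fails. In all other cases set $\eta=1$. Take the components of $\Gamma_t$ as blocks. Properties (a)–(c) hold by construction. Property (d) follows because the omitted terms sum to at most $n\eta^2\operatorname{lead}(a)<|a(x)|$.

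We claim that
$$\Pr(B_t)\lesssim\frac{(t+1)^q}{N^q}\quad(t\ge0),\qquad\Pr(B_t\cap E_t)\lesssim\frac{e^{-t}(t+1)^{q-1}}{N^q}\quad(t\ge1).\tag{11}$$

To treat all indices alike, allow $u_0$ to vary, with $x_0=e^{u_0}$. Both events are unchanged when the same number is added to all of $u_0,\dots,u_n$. Adding an independent uniform number from $[0,N]$ produces a vector with density at most $N^{-n-1}$ on $[-N,N]^{n+1}$. At the cost of a factor $2^{n+1}$, we may therefore take all $n+1$ coordinates independent and uniform on $[-N,N]$.

The event $B_t$ is covered by boundedly many events of the following form: along each edge of a fixed forest with $q$ edges, the difference $u_i-u_{i'}$ lies in a fixed interval of length $4(t+1)$. Integrating over leaves one at a time proves the first bound in (11).

For the second bound, fix in addition the function $a$, the signs $\sigma$ and the leading index $m$ that witness $E_t$. The inequality defining $E_t$ implies
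$$1-e^{-t}<\frac{\big|\sum_{i\ne m}c_ix_i\big|}{|c_m|e^{u_m}}<1+e^{-t}.$$
Given the other coordinates, this confines $u_m$ to an interval of length $O(e^{-t})$.

Contract one forest edge at $m$ into its other endpoint, or discard an arbitrary edge if $m$ is isolated. The original constraints imply constraints of length at most $8(t+1)$ along the resulting forest. This forest has $q-1$ edges and does not involve $u_m$. Integrating first over $u_m$ proves the second bound.

Finally, $t(u)=t$ implies $B_t$. Hence
$$\mathbb E\eta\le4n\sum_{t\ge0}e^{-t}\Pr(B_t)+\sum_{t\ge1}\Pr(B_t\cap E_t)\lesssim N^{-q}.\qquad∎$$

**Lemma D.2 (Correlation with Polyhedra).** *If $|S|=\ell>j\ge1$, then*
$$D_j(\tau_S)\lesssim N^{-2\lceil(\ell-j)/2\rceil}.$$

*Proof.* By (6), it suffices to consider $\chi=\prod_{i=1}^j\operatorname{sgn}a_i$ with nonzero $a_i$. Apply Lemma D.1 with $q=2\lceil(\ell-j)/2\rceil\le n$. We show that $\mathbb E_\sigma[\sigma_S\chi]=0$ whenever $\eta<1$.

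By (d), $\chi$ depends only on the union $U$ of the leading blocks of the $a_i$. By (a), $|U|\le j+q-1\le\ell$. If $S\not\subseteq U$, averaging over a missing sign gives zero.

Otherwise $U=S$ and $j+q-1=\ell$. Then $0\notin U$ and $\ell-j$ is odd. By (d), replacing $\sigma$ by $-\sigma$ multiplies $\sigma_S\chi$ by $(-1)^{\ell+j}=-1$, so the average is again zero.

Therefore $|\tau_S(\chi)|\le\Pr(\eta=1)\lesssim N^{-q}$. ∎

**Lemma D.3 (Correlation with the Margin).** *If $|S|=2k-2$, then $|\tau_S(G)|\lesssim N^{-k}$, uniformly over $f'$ and $\rho$.*

*Proof.* Rescale $f'$ so that $2\rho=1$. Apply Lemma D.1 with $q=k$ to the constant $1$ and all nonzero differences $f'_y-f'_z$. It suffices to prove $|\mathbb E_\sigma[\sigma_SG]|\le\eta$ for each $u$. This is trivial if $\eta=1$, so assume $\eta<1$. Let $B_0$ be the block containing $0$.

Call two labels $y,z$ *near* if every term of $f'_y-f'_z$ with index outside $B_0$ is at most $\eta^2$. If they are not near, comparison with the constant $1$ in (b) shows that one such term is at least $\eta^{-2}$. Since $2\eta^2<\eta^{-2}$, nearness is an equivalence relation. We call its classes *clusters*. By (c), scores in different clusters always differ by at least $1/\eta>2$.

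Fix the signs indexed by $B_0$. As the other signs vary, a difference of scores within a cluster changes by at most $2n\eta^2\le\eta$. Choose one reference value of these other signs. For each cluster $A$, let $y_A$ be a highest-scoring label in $A$ at the reference value. Let $g_A$ be the gap within $A$ at that value, truncated at one, with $g_A=1$ for a singleton.

The score of $y_A$ always lies within $\eta$ of the highest score in $A$. Thus the overall winner belongs to $A$ exactly when $f'_{y_A}>f'_{y_{A'}}$ for every other cluster $A'$. In that case, the other clusters do not affect $G$. The gap within a nonsingleton cluster is $\max_y\min_{z\ne y}(f'_y-f'_z)$, so it varies by at most $\eta$. Consequently,
$$\Big|G-\sum_Ag_A\prod_{A'\ne A}\mathbf 1[f'_{y_A}>f'_{y_{A'}}]\Big|\le\eta.\tag{12}$$

If all clusters are singletons, the sum in (12) is identically one. Otherwise there are at most $k-1$ clusters, so each product has at most $k-2$ factors. In both cases, (d) shows that the sum is a linear combination of functions that each depend on at most $k-2$ blocks besides $B_0$.

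By (a), those blocks and $B_0$ together contain at most $2k-2$ indices. One of these indices is $0$, so some index of $S$ is missing. Averaging over its sign shows that each such function has zero correlation with $\sigma_S$. The claim follows from (12). ∎

### Proof of Theorem 3.6(ii)

Take $n=3k-3$, $S=\{1,\dots,2k-2\}$ and $T=\{2k-1,\dots,n\}$. Define the anchor by
$$f_y=(2e^N)^{k-y}x_{2k-2+y}\quad(y<k),\qquad f_k=0.$$
On the support of $x$, it returns the position of the first positive coordinate in $T$, or $k$ if there is none. So $h=h_f$ depends only on the signs in $T$, and each label has probability at least $2^{1-k}$.

Put $w=1/(k\Pr(h=y))$ on $\{h=y\}$. For $\beta>0$, define
$$\mu(g)=\beta\,\mathbb E[\sigma_S\,w\,g(x)].$$
This measure has total mass zero. The function $w\mathbf 1[h=y]$ is nonnegative and has mean $1/k$. Its Fourier expansion in the signs of $T$ gives
$$\mu_y=\frac\beta k\,\tau_S+\beta\sum_{\emptyset\ne U\subseteq T}c_{y,U}\,\tau_{S\cup U},\qquad|c_{y,U}|\le\frac1k.$$
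By Lemma D.2,
$$D_1(\mu)\lesssim\beta N^{-(2k-2)},\qquad D_{k-1}\Big(\mu_y-\frac\beta k\tau_S\Big)\lesssim\beta N^{-2\lceil k/2\rceil}.\tag{13}$$

The cells of any $h'\in\mathcal H$ partition $\mathcal X$, and $\tau_S(\mathcal X)=0$. Hence (13) gives
$$\Big|\sum_y\mu_y(h'=y)\Big|\lesssim\beta N^{-2\lceil k/2\rceil}.\tag{14}$$
Likewise, (1), (13) and Lemma D.3 give
$$\Big|\sum_y\mu_y(G_y)\Big|\le\frac\beta k|\tau_S(G)|+O\big(\beta N^{-2\lceil k/2\rceil}\big)\lesssim\beta N^{-k}.\tag{15}$$

Now set $N=\log(1/\epsilon)/(2n)$ and $\beta=c\,\epsilon N^p$, where $c>0$ is a sufficiently small constant depending on $k$. The measure $\mu$ is supported in $[-1,1]^n$, and its density has absolute value at most
$$2^k\beta e^{nN}=2^kc\sqrt\epsilon\,N^p.$$
This tends to zero, while the Gaussian density is bounded below on that cube. Thus $Q=P+\mu$ is a probability distribution for small $\epsilon$.

By (2) and (13)–(15), we have $\Delta\le\epsilon$ for the chosen row of the table. On the other hand,
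$$\mu(x_i>0\text{ for all }i\in S)=2^{-(2k-2)}\beta.$$
Proposition 3.1(d) gives $d_{\mathcal H\Delta\mathcal H}\ge2^{1-2k}\beta\ge c_k\,\epsilon\log^p(1/\epsilon)$. ∎
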